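\documentclass[journal,onecolumn,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Price of Frame Synchronization over Nonbinary Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much rate an error-correcting code must give up to be self-synchronizing under substitution errors. For relative minimum distance $\gamma$ and relative comma-free index $\delta>0$, we prove that over all sufficiently large alphabets the loss is zero if $\delta<2\gamma-1$ and strictly positive if $\delta>2\gamma-1$. In particular, when $\delta=\gamma$, coming within $\varepsilon$ of the Singleton bound takes an alphabet of size exponential in $1/\varepsilon$, whereas polynomial size suffices without synchronization.
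We then determine the loss for small $\delta$. For every alphabet size $q\geq3$ and every $\delta\leq1/20$, the optimal rate with no constraint on minimum distance is exactly $1-I(\delta)/\ln q$, where $I(\delta)=\frac32\delta^2+O(\delta^4)$ is the Cram\'er rate function of the uniform distribution on $[-1,1]$. By comparison, optimal difference systems of sets lose an amount of order $\sqrt{\delta}$. For the same range of $\delta$ and as $q\to\infty$, the loss at distance $\gamma$ is $I(\delta)/\ln q$ up to a factor $1-O(\sqrt{\gamma})$. The converse rests on a sharp transportation inequality for many distributions. We also give a polynomial-time version of the construction for systematic codes.
\end{abstract}

\section{Introduction}\label{sec:intro}

A receiver cannot decode a stream of codewords until it knows where each codeword begins. Finding these boundaries is the task of frame synchronization. On a noisy channel it consumes redundancy, just as error correction does. This paper asks how much redundancy it needs, and whether the redundancy already spent on error correction can serve both purposes.

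Let $A_q=\mathbb{Z}_q$ be an alphabet of size $q\geq2$. For $x,y\in A_q^n$ and $1\leq t\leq n-1$, the word $(x_t,\dots,x_{n-1},y_0,\dots,y_{t-1})$ is the \textit{splice} of $x$ and $y$ at shift $t$. A code $\mathcal{C}\subseteq A_q^n$ has \textit{comma-free index} at least $\rho$ if every codeword is at Hamming distance at least $\rho$ from every splice of two codewords, equal or not. The case $\rho=1$ gives the comma-free codes of Golomb, Gordon, and Welch \cite{GGW}. If the index and the minimum distance both exceed $2e$, the receiver can find the boundaries and recover the data despite $e$ substitutions in any $n$ consecutive digits.

Codes with both properties have been studied since the 1960s. Stiffler \cite{Stiffler} obtained them as cosets of linear codes, and Levenshtein \cite{Lev69} found the order of magnitude of the largest binary ones for a fixed number of errors. Levenshtein \cite{Lev71} also introduced the \textit{difference system of sets} (DSS). This is a template of fixed marker digits that guarantees a prescribed index whatever fills the remaining positions, so it can be combined with any error-correcting code. Tsunoda and Fujiwara showed that a random template meets Levenshtein's lower bound on the number of markers when the index is linear in $n$.

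\begin{theorem}[\cite{Lev71,TF}]\label{thm:dss}
For fixed $q\geq2$ and $0<\delta<1-1/q$, the fewest markers in a $q$-ary DSS of length $n$ and index $\lceil\delta n\rceil$ is $\bigl(\sqrt{q\delta/(q-1)}+o(1)\bigr)n$.
\end{theorem}

The motivation for this result is to make the theory of error correction available for synchronization at a small cost in rate. Theorem \ref{thm:dss} gives the cost of doing so with markers. Our interest is in the cost that no method can avoid.

Let $M_q(n,d,\rho)$ be the largest size of a code in $A_q^n$ with minimum distance at least $d$ and comma-free index at least $\rho$. For $\gamma,\delta\in[0,1)$, define
\begin{align*}
R_q(\gamma,\delta)&=\limsup_{n\to\infty}\frac1n\log_q M_q(n,\lceil\gamma n\rceil,\lceil\delta n\rceil),\\
P_q(\gamma,\delta)&=\bigl(R_q(\gamma,0)-R_q(\gamma,\delta)\bigr)\ln q.
\end{align*}
Thus $R_q(\gamma,0)$ is the optimal rate of ordinary codes, and $P_q(\gamma,\delta)$ is the \textit{price} of synchronization in nats per digit. To our knowledge, it was not known whether $P_q(\delta,\delta)$ is ever positive below the Plotkin point $\delta=1-1/q$. Nor was $R_q(0,\delta)$ known for any nonbinary alphabet and any $0<\delta<1-1/q$.

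Our answers involve the functions
\begin{align*}
\Lambda(\theta)=\ln\frac{\sinh\theta}{\theta},\qquad
I(\delta)=\sup_{\theta>0}\bigl(\theta\delta-\Lambda(\theta)\bigr)=\frac32\delta^2+O(\delta^4).
\end{align*}
The function $I$ is the Cram\'er rate function of the uniform distribution on $[-1,1]$. The first result says when synchronization is free over large alphabets.

\begin{theorem}\label{thm:threshold}
Fix $\gamma\in[0,1)$ and $\delta\in(0,1)$.
\begin{enumerate}
\item If $\delta<2\gamma-1$, then $P_q(\gamma,\delta)=0$ for every $q>4^{1/(2\gamma-1-\delta)}$.
\item If $\delta>2\gamma-1$, put $\ell=\min\{1/2,1-\gamma\}$ and $c=(\delta+2\ell-1)^2/(8\ell)>0$. Then $R_q(\gamma,\delta)\leq1-\gamma-c/\ln q$ for every $q\geq2$, and as $q\to\infty$,
\begin{align*}
c-o(1)\leq P_q(\gamma,\delta)\leq I(\delta).
\end{align*}
\end{enumerate}
\end{theorem}

The most natural case $\gamma=\delta$ always falls under the second part. Hence, for fixed $\delta$ and every sufficiently large alphabet, the best self-synchronizing codes are exponentially smaller than the best ordinary codes correcting the same number of errors. Moreover, reaching rate $1-\delta-\varepsilon$ with synchronization takes $q=e^{\Theta(1/\varepsilon)}$, while algebraic geometry codes reach it without synchronization at $q=O(1/\varepsilon^2)$. A separation of the same shape between list decoding and unique decoding was proved by Alrabiah, Guruswami, and Li \cite{AGL} by a different argument.

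Our main result shows that $I(\delta)$ is the true price at high rates.

\begin{theorem}\label{thm:main}
For every $q\geq3$, $0<\delta\leq1/20$, and $0\leq\gamma<1$,
\begin{align*}
R_q(\gamma,0)-\frac{I(\delta)}{\ln q}\leq R_q(\gamma,\delta)\leq1-\gamma-(1-5\sqrt{\gamma})\frac{I(\delta)}{\ln q}.
\end{align*}
In particular,
\begin{align*}
R_q(0,\delta)=1-\frac{I(\delta)}{\ln q},
\end{align*}
and $(1-5\sqrt{\gamma})I(\delta)-o(1)\leq P_q(\gamma,\delta)\leq I(\delta)$ as $q\to\infty$.
\end{theorem}

In this range of $\delta$, therefore, the optimal redundancy in nats at $\gamma=0$ is the same for all nonbinary alphabets, and it is quadratic in $\delta$. For $q=4$ and $\delta=1/20$, an optimal DSS has rate about $0.742$, whereas an optimal code has rate about $0.997$. Letting first $q\to\infty$ and then $\delta\to0$, we also obtain $P_q(\delta,\delta)=(\frac32+o(1))\delta^2$.

Our construction starts from the random template of \cite{TF}, but it biases every digit slightly instead of fixing some of them. Like a DSS, it can reuse the algorithms of an existing code.

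\begin{theorem}\label{thm:efficient}
Fix $q\geq3$, $0<R\leq1$, $0<\delta<R^2(1-2/q)$, and
\begin{align*}
0<r<R\left(1-\frac{I(\delta/R^2)}{\ln q}\right).
\end{align*}
For large $n$, every systematic code $\mathcal{C}\subseteq A_q^n$ of rate at least $R$ has, after a permutation of its coordinates, a subcode of rate at least $r$ and comma-free index at least $\delta n$. A randomized polynomial-time algorithm finds a description of such a subcode with high probability. Its frames can be located in polynomial time under fewer than $\delta n/2$ errors in any $n$ consecutive digits. Encoding and decoding take polynomial time plus one call to the encoder or decoder of $\mathcal{C}$.
\end{theorem}

Section \ref{sec:pre} collects the tools we need. Sections \ref{sec:threshold}, \ref{sec:main}, and \ref{sec:efficient} prove the three theorems in turn. Section \ref{sec:conclusion} discusses what remains open and gives an application to channel capacity.

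\section{Preliminaries}\label{sec:pre}

Section \ref{subsec:transport} translates minimum distance and comma-free index into statements about entropy and transportation. Section \ref{subsec:tools} recalls the results used in the constructions.

\subsection{Transportation Distance and Self-Synchronizing Codes}\label{subsec:transport}

The \textit{deficiency} of a distribution $\mu$ on $A_q^m$ is $D(\mu)=m\ln q-H(\mu)\geq0$, where $H$ is entropy in nats. By the chain rule, $D(\mu)$ is the deficiency of any marginal plus the expected deficiency of the conditional distribution of the remaining digits. In particular, taking a marginal does not increase $D$.

The \textit{transportation distance} $W(\mu,\nu)$ is the least expected Hamming distance over all couplings of $\mu$ and $\nu$. It is a metric. By Kantorovich--Rubinstein duality, it equals the maximum of $\E_\mu f-\E_\nu f$ over all $f$ that are $1$-Lipschitz for the Hamming distance. For $m=1$ it equals $\|\mu-\nu\|$, where throughout we write $\|w\|=\frac12\sum_{a\in A_q}|w(a)|$.

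\begin{theorem}[Marton \cite{Marton}]\label{thm:marton}
If $u$ is the uniform distribution on $A_q^m$, then $W(\mu,u)\leq\sqrt{mD(\mu)/2}$ for every distribution $\mu$ on $A_q^m$.
\end{theorem}

For a distribution $\mu$ on $A_q^n$, let $\omega_\mu(t)$ be the transportation distance between its marginal on the first $t$ positions and its marginal on the last $t$ positions.

\begin{proposition}\label{prop:code}
Let $\mu$ be uniform on a nonempty code $\mathcal{C}\subseteq A_q^n$ with minimum distance at least $d$, $1\leq d\leq n$, and comma-free index at least $\rho$. Put $k=n-d+1$ and $\Delta=k\ln q-\ln|\mathcal{C}|$. Then every marginal of $\mu$ on at most $k$ positions has deficiency at most $\Delta$, and for $1\leq t\leq n-1$,
\begin{align}\label{eq:splice}
\rho\leq\omega_\mu(n-t)+\omega_\mu(t).
\end{align}
\end{proposition}
\begin{IEEEproof}
The projection of $\mathcal{C}$ onto any $k$ positions is injective, so the corresponding marginal has deficiency $\Delta$. This gives the first claim.

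For the second, draw $z$ from $\mu$. Using optimal couplings, draw a codeword suffix of length $n-t$ given the first $n-t$ digits of $z$, and a codeword prefix of length $t$ given the last $t$ digits of $z$. Their concatenation is a splice, and its expected distance from $z$ is the right side of (\ref{eq:splice}).
\end{IEEEproof}

We measure the gap to the Singleton bound by
\begin{align*}
\sigma_q(\gamma,\delta)=\bigl(1-\gamma-R_q(\gamma,\delta)\bigr)\ln q\geq0.
\end{align*}
This is the lower limit of $\Delta/n$ along largest codes with $d=\max\{1,\lceil\gamma n\rceil\}$ and $\rho=\lceil\delta n\rceil$, where $\Delta=\infty$ if no nonempty code exists. Note that $P_q(\gamma,\delta)=\sigma_q(\gamma,\delta)-\sigma_q(\gamma,0)$.

\subsection{Algebraic Geometry Codes, Mixability, and Concentration}\label{subsec:tools}

\begin{theorem}[Tsfasman, Vl\u{a}du\c{t}, and Zink \cite{TVZ}]
For every prime $p$, we have $R_{p^2}(\gamma,0)\geq1-\gamma-1/(p-1)$.
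\end{theorem}

For general $q\geq4$, use a subalphabet of size $p^2$, where $p$ is the largest prime with $p^2\leq q$. By the prime number theorem,
\begin{align}\label{eq:tvz}
\sigma_q(\gamma,0)\leq\ln\frac{q}{p^2}+\frac{2\ln p}{p-1}\to0\qquad(q\to\infty).
\end{align}

The next result is the complete mixability of decreasing densities.

\begin{theorem}[Wang and Wang \cite{WW}]\label{thm:mix}
Let $V$ be a random variable supported on $[v_-,v_+]$ with a decreasing density there. If $\E V\geq v_-+(v_+-v_-)/q$, then there are $q$ random variables, each distributed as $V$, whose sum is almost surely $q\,\E V$.
\end{theorem}

\begin{theorem}[McDiarmid \cite{McD}]\label{thm:mcd}
If $f$ is a function of at most $n$ independent random variables and changing one of them changes $f$ by at most $b$, then $\Pr(|f-\E f|\geq t)\leq2e^{-2t^2/(nb^2)}$ for every $t>0$.
\end{theorem}

Throughout, $U$ is uniform on $[-1,1]$, so that $\Lambda(\theta)=\ln\E e^{\theta U}$. The derivative $\Lambda'(\theta)=\coth\theta-1/\theta$ increases from $0$ to $1$ on $(0,\infty)$. Hence $I$ is continuous on $(0,1)$, and $I(\delta)=\theta\delta-\Lambda(\theta)$ when $\Lambda'(\theta)=\delta$. If $U'$ is an independent copy of $U$ and $g$ is bounded and nondecreasing, then
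\begin{align}\label{eq:gini}
\tfrac12\E|g(U)-g(U')|=\E\bigl[g(U)\operatorname{sgn}(U-U')\bigr]=\E[Ug(U)].
\end{align}

\section{The Proof of Theorem \ref{thm:threshold}}\label{sec:threshold}

We begin with the construction. Our template assigns to each position a distribution on $A_q$, drawn independently from the law provided by the next proposition.

\begin{proposition}\label{prop:law}
Let $q\geq3$, $0<\delta<1-2/q$, and $\varepsilon>0$. Then $I(\delta)<\ln q$. Moreover, there are an integer $N$ and a random distribution $w$ on $A_q$, with entries that are positive multiples of $1/N$, such that
\begin{align*}
\E\|w-w'\|>\delta\quad\text{and}\quad\E D(w)<I(\delta)+\varepsilon,
\end{align*}
where $w'$ is an independent copy of $w$.
\end{proposition}
\begin{IEEEproof}
Let $\Lambda'(\theta)=\delta$ and $V=e^{\theta U-\Lambda(\theta)}/q$. Then $\E V=1/q$, and $V$ has density proportional to $1/v$ on its range $[v_-,v_+]$. We have
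\begin{align*}
\frac{\E V-v_-}{v_+-v_-}=\frac{e^{\Lambda(\theta)}-e^{-\theta}}{2\sinh\theta}=\frac{1-\delta}{2}>\frac1q.
\end{align*}
Theorem \ref{thm:mix} therefore gives a random distribution $w$ each of whose entries is distributed as $V$. Using (\ref{eq:gini}), we get
\begin{align*}
\E\|w-w'\|&=q\,\E[UV]=\Lambda'(\theta)=\delta,\\
\E D(w)&=q\,\E[V\ln(qV)]=\theta\delta-\Lambda(\theta)=I(\delta).
\end{align*}
The entries of $w$ are at least $v_->0$, so $I(\delta)<\ln q$. To finish, apply this construction with a slightly larger $\delta$ and round $w$ to a distribution with denominator $N$, for $N$ large.
\end{IEEEproof}

In the following proposition the template covers about a fraction $\alpha$ of the positions. Only $\alpha=1$ is needed before Section \ref{sec:efficient}.

\begin{proposition}\label{prop:template}
Let $q\geq3$, $0<\delta<1-2/q$, $0<\alpha\leq1$, and $0<r<\alpha(1-I(\delta)/\ln q)$. For large $n$ there are a set $Q\subseteq\mathbb{Z}_n$ with $|Q|\leq\alpha n+n^{2/3}$, a product distribution $\pi$ on $A_q^Q$, and a set $\mathcal{S}\subseteq A_q^Q$ with the following properties.
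\begin{enumerate}
\item $\pi(\mathcal{S})\geq1/2$, and $\pi(x)\leq q^{-\lceil rn\rceil}$ for all $x\in\mathcal{S}$.
\item The words of $A_q^n$ whose restriction to $Q$ lies in $\mathcal{S}$ form a code of comma-free index at least $\alpha^2\delta n$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Take $w$ from Proposition \ref{prop:law} with $\varepsilon$ so small that $\alpha(\ln q-\E D(w))>r\ln q$. Independently for each $s\in\mathbb{Z}_n$, put $s$ in $Q$ with probability $\alpha$ and draw a copy $w_s$ of $w$. Let $\pi=\prod_{s\in Q}w_s$. For $1\leq t\leq n-1$, define
\begin{align*}
Q_t=\{s\in Q\mid s+t\in Q\},\qquad Y_t=\sum_{s\in Q_t}\|w_s-w_{s+t}\|.
\end{align*}
Then $\E Y_t=\alpha^2n\,\E\|w-w'\|$, and the choices at one position affect $Y_t$ by at most $2$. By Theorem \ref{thm:mcd} and the union bound, with high probability $|Q|$, $H(\pi)$, and all $Y_t$ are within $n^{2/3}$ of their means. Fix such an outcome. For large $n$, it satisfies
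\begin{align}\label{eq:good}
Y_t\geq\alpha^2\delta n+3n^{2/3},\qquad H(\pi)\geq\lceil rn\rceil\ln q+n^{2/3}.
\end{align}

For each shift $t$, define the $1$-Lipschitz function
\begin{align*}
F_t(z)=\bigl|\{s\in Q_t\mid w_s(z_s)>w_{s+t}(z_s)\}\bigr|.
\end{align*}
Its value on the splice of $x$ and $y$ at shift $t$ has the form $G_t(x)+G_t'(y)$, where $G_t$ counts the positions $s<n-t$ and $G_t'$ counts the others. Position $s$ of that splice holds digit $s+t \pmod n$ of $x$ or $y$. Hence $F_t$, $G_t$, and $G_t'$ depend only on digits in $Q$. Under $\pi$, each is a sum of independent indicators, and
\begin{align*}
\E_\pi F_t-\E_\pi G_t-\E_\pi G_t'=\sum_{s\in Q_t}\sum_{a\in A_q}\max\{w_s(a)-w_{s+t}(a),0\}=Y_t.
\end{align*}

Let $\mathcal{S}$ consist of those $x\in A_q^Q$ with $\pi(x)\leq q^{-\lceil rn\rceil}$ at which all these $3(n-1)$ functions are within $n^{2/3}$ of their means. The function $-\ln\pi(x)$ has mean $H(\pi)$, and one digit affects it by at most $\ln N$. Thus Theorem \ref{thm:mcd} and (\ref{eq:good}) give $\pi(\mathcal{S})\to1$. If $x$, $y$, and $z$ restrict to elements of $\mathcal{S}$, then
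\begin{align}\label{eq:gap}
F_t(z)\geq\E_\pi F_t-n^{2/3}\geq G_t(x)+G_t'(y)+\alpha^2\delta n.
\end{align}
Since $F_t$ is $1$-Lipschitz, the second property follows.
\end{IEEEproof}

With $\alpha=1$, we obtain a code $\mathcal{S}\subseteq A_q^n$ of index at least $\delta n$ and size at least $q^{rn}/2$. We impose a minimum distance by the averaging argument of Bassalygo and Elias. Any code $\mathcal{C}$ has a translate meeting $\mathcal{S}$ in at least $|\mathcal{C}||\mathcal{S}|q^{-n}$ words, and the intersection inherits the distance of $\mathcal{C}$ and the index of $\mathcal{S}$. Letting $r$ increase to $1-I(\delta)/\ln q$ gives
\begin{align}\label{eq:upper}
P_q(\gamma,\delta)\leq I(\delta)\qquad\text{for } q\geq3 \text{ and } 0<\delta<1-2/q.
\end{align}

\begin{IEEEproof}[Proof of Theorem \ref{thm:threshold}]
Suppose first that $\delta<2\gamma-1$ and $q^{2\gamma-1-\delta}>4$. Let $\mathcal{C}$ have minimum distance at least $\gamma n$, so that $|\mathcal{C}|\leq q^{(1-\gamma)n+1}$. Choose $v\in A_q^n$ uniformly. For $z,x\in\mathcal{C}$, possibly equal, and $1\leq t\leq n-1$, the differences
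\begin{align*}
(z_s+v_s)-(x_{s+t}+v_{s+t}),\qquad0\leq s<n-t,
\end{align*}
are independent and uniform, because $v_{s+t}$ does not appear in any earlier one. Call $(z,x,t)$ bad if at least $(1-\delta)n/2$ of them vanish. This has probability at most $2^nq^{-(1-\delta)n/2}$, so the expected number of bad triples is at most
\begin{align*}
|\mathcal{C}|\,nq\left(2q^{-(2\gamma-1-\delta)/2}\right)^n=o(|\mathcal{C}|).
\end{align*}
Fix $v$ with at most this many bad triples, and delete $z+v$ from $\mathcal{C}+v$ for each of them. In what remains, a proper prefix and a suffix of the same length agree in fewer than $(1-\delta)n/2$ positions. Comparing a codeword with a splice involves two such comparisons, so the index exceeds $\delta n$. This proves the first part.

Now suppose that $\delta>2\gamma-1$, and use the notation of Proposition \ref{prop:code}. Put $m=\min\{\lfloor n/2\rfloor,k\}$. By Theorem \ref{thm:marton} and the triangle inequality, any two marginals of $\mu$ on $m$ positions are at distance at most $\sqrt{2m\Delta}$. For $t\geq m$, couple the first $m$ digits of the prefix and of the suffix of length $t$ optimally, and extend the coupling arbitrarily. This shows that $\omega_\mu(t)\leq t-m+\sqrt{2m\Delta}$. Hence (\ref{eq:splice}) with $t=\lfloor n/2\rfloor$ gives
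\begin{align*}
\rho\leq n-2m+\sqrt{8m\Delta}.
\end{align*}
Since $m/n\to\ell$ and $\delta+2\ell-1>0$, we conclude that $\sigma_q(\gamma,\delta)\geq c$. This is the claimed bound on $R_q(\gamma,\delta)$. The bounds on the price now follow from (\ref{eq:tvz}) and (\ref{eq:upper}).
\end{IEEEproof}

\section{The Proof of Theorem \ref{thm:main}}\label{sec:main}

The preceding argument uses one shift and gives the constant $\delta^2/4$ at high rates. To reach $I(\delta)$ we use nearly all shifts at once, through the following inequality.

\begin{theorem}\label{thm:transport}
Let $q\geq2$ and $0<\theta\leq0.1505$. For any distributions $\mu_1,\dots,\mu_K$ on $A_q^n$,
\begin{align*}
\frac{\theta}{K^2}\sum_{i,j}W(\mu_i,\mu_j)-\frac1K\sum_iD(\mu_i)\leq n\Lambda(\theta).
\end{align*}
\end{theorem}

We first treat a single digit, where $\theta$ need not be small.

\begin{proposition}\label{prop:single}
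If $v$ and $v'$ are independent and identically distributed random distributions on $A_q$, then $\theta\,\E\|v-v'\|-\E D(v)\leq\Lambda(\theta)$ for every $\theta>0$.
\end{proposition}
\begin{IEEEproof}
For each $a\in A_q$, choose a nondecreasing $g_a$ such that $g_a(U)$ is distributed as $v(a)$. Then $\sum_a\E g_a(U)=1$. By (\ref{eq:gini}) and Jensen's inequality, the left side is
\begin{align*}
\sum_a\E\left[g_a(U)\ln\frac{e^{\theta U}}{q\,g_a(U)}\right]\leq\ln\sum_a\frac{\E e^{\theta U}}{q}=\Lambda(\theta),
\end{align*}
as required.
\end{IEEEproof}

Marton's method would now couple all the $\mu_i$ one digit at a time. For $q\geq3$ this does not give the sharp constant, because optimal couplings of the pairs need not fit together (see \cite{LA}). For example, the uniform distributions on the three two-element subsets of $A_3$ are pairwise at distance $1/2$, yet in any joint realization at least two of the three pairs disagree.

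We get around this by revealing a digit only part of the time, using one round of the shared sampling of Kleinberg and Tardos \cite{KT}. The dependence that is not revealed is removed by a coupling chosen separately for each pair. The entropy saved by not revealing it pays for that coupling.

\begin{IEEEproof}[Proof of Theorem \ref{thm:transport}]
Denote the left side by $L_n(\mu_1,\dots,\mu_K)$. We use induction on $n$, the case $n=0$ being trivial. By compactness we may assume that $(\mu_1,\dots,\mu_K)$ maximizes $L_n$. Put $B=1.352$ and $\kappa=1-1/B<0.261$. The only properties of these numbers that we use are
\begin{align}\label{eq:constants}
e^{2\theta}\leq B,\qquad3\kappa\leq\kappa(B^2+2)\leq1.
\end{align}

\textit{Step 1: the form of a maximizer.}
By duality, choose $1$-Lipschitz functions $f_{ij}=-f_{ji}$ with $W(\mu_i,\mu_j)=\E_{\mu_i}f_{ij}-\E_{\mu_j}f_{ij}$. Put $g_i=\frac{2\theta}{K}\sum_jf_{ij}$. For all distributions $\zeta_1,\dots,\zeta_K$ on $A_q^n$,
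\begin{align*}
L_n(\zeta_1,\dots,\zeta_K)\geq\frac1K\sum_i\bigl(\E_{\zeta_i}g_i-D(\zeta_i)\bigr),
\end{align*}
with equality at $\zeta_i=\mu_i$. Hence the $\mu_i$ also maximize the right side, which by the Gibbs variational principle forces $\mu_i$ to be proportional to $e^{g_i}$. As $g_i$ is $2\theta$-Lipschitz, changing one digit of a word changes its probability under $\mu_i$ by a factor of at most $B$.

Write a word as $(a,x)$ with $a\in A_q$ and $x\in A_q^{n-1}$. Under $\mu_i$, let $w_i$ and $\bar\mu_i$ be the distributions of $a$ and $x$, let $p_i(\cdot\mid x)$ be the distribution of $a$ given $x$, and let $\mu_i^a$ be that of $x$ given $a$. Let $J_i$ be the mutual information between $a$ and $x$. The previous paragraph gives
\begin{align}\label{eq:range}
\frac{1}{qB}\leq p_i(a\mid x)\leq\frac Bq,\qquad\frac{1}{qB}\leq w_i(a)\leq\frac Bq.
\end{align}
Let $\eta_i=p_i(\cdot\mid x)-w_i$ with $x$ drawn from $\bar\mu_i$. This is a random vector of mean zero.

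We shall construct random distributions $\nu_i$ on $A_q^{n-1}$ and $v_i$ on $A_q$ such that, for all $i$ and $j$,
\begin{align}
W(\mu_i,\mu_j)&\leq\E W(\nu_i,\nu_j)+\E\|v_i-v_j'\|,\label{eq:Wsplit}\\
D(\mu_i)&\geq\E D(\nu_i)+\E D(v_i),\label{eq:Dsplit}
\end{align}
where $v_j'$ is a copy of $v_j$ independent of $v_i$. These two inequalities complete the induction. Indeed, let $v=v_i$ for a uniformly random index $i$, and let $v'$ be an independent copy of $v$. By the induction hypothesis and Proposition \ref{prop:single},
\begin{align*}
L_n(\mu_1,\dots,\mu_K)\leq\E L_{n-1}(\nu_1,\dots,\nu_K)+\theta\,\E\|v-v'\|-\E D(v)\leq n\Lambda(\theta).
\end{align*}

\textit{Step 2: the construction.}
Draw one pair $(Z,h)$ uniformly from $A_q\times[0,B/q]$, shared by all indices, and set
\begin{align*}
\nu_i=
\begin{cases}
\mu_i^Z&\text{if } h\leq w_i(Z),\\
\bar\mu_i&\text{otherwise.}
\end{cases}
\end{align*}
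Note that $\Pr(Z=a,\ h\leq y)=y/B$ for $0\leq y\leq B/q$. Separately, let $\xi$ be uniform on $[0,1]$ and independent of $\eta_i$, and set
\begin{align*}
v_i=w_i+3\kappa\xi\eta_i.
\end{align*}
Since $3\kappa\leq1$, this is a convex combination of $w_i$ and $p_i(\cdot\mid x)$, and hence a distribution.

\textit{Step 3: proof of (\ref{eq:Wsplit}).}
Fix $i$ and $j$, and put
\begin{align*}
m(a)=\frac{w_i(a)+w_j(a)}{2},\qquad M(a)=\max\{w_i(a),w_j(a)\}.
\end{align*}
By (\ref{eq:range}), we have $m(a)\geq\frac12(1+B^{-2})M(a)\geq M(a)/B$. The nonnegative vector $m-M/B$ has total mass $\Pr(h>M(Z))$. Define a random symbol $Z_{ij}$ as follows. If $h\leq M(Z)$, let $Z_{ij}=Z$. Otherwise, draw $Z_{ij}$ afresh with probabilities proportional to $m-M/B$.

Given $Z$, $h$, and $Z_{ij}$, draw $(X_i,X_j)$ from an optimal coupling of $\nu_i$ and $\nu_j$. Let $\lambda_i$ and $\lambda_j$ be the distributions of $(Z_{ij},X_i)$ and $(Z_{ij},X_j)$. These two words share their first digit, so
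\begin{align}\label{eq:middle}
W(\lambda_i,\lambda_j)\leq\E W(\nu_i,\nu_j).
\end{align}
Splitting into the events $h\leq w_i(Z)$, $w_i(Z)<h\leq M(Z)$, and $h>M(Z)$, we find
\begin{align*}
\lambda_i(a,x)&=\frac{w_i(a)}{B}\mu_i^a(x)+\frac{M(a)-w_i(a)}{B}\bar\mu_i(x)+\left(m(a)-\frac{M(a)}{B}\right)\bar\mu_i(x)\\
&=\bar\mu_i(x)\left(m(a)+\frac{p_i(a\mid x)-w_i(a)}{B}\right).
\end{align*}
Thus $\lambda_i$ and $\mu_i$ have the same marginal $\bar\mu_i$. Keeping $x$ fixed and coupling the first digit optimally gives
\begin{align}\label{eq:side}
W(\mu_i,\lambda_i)\leq\E\left\|w_i+\eta_i-m-\frac{\eta_i}{B}\right\|=\frac12\E\|w_i-w_j+2\kappa\eta_i\|.
\end{align}
The same holds with $i$ and $j$ exchanged.

Now write $v_j'=w_j+3\kappa\xi'\eta_j'$. We have $\E[\xi\mid\xi>\xi']=2/3$ and $\E\eta_j'=0$. Therefore, given $\eta_i$ and the event $\xi>\xi'$, the conditional mean of $v_i-v_j'$ is $w_i-w_j+2\kappa\eta_i$. The event $\xi'>\xi$ is symmetric, so Jensen's inequality gives
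\begin{align*}
\E\|v_i-v_j'\|\geq\frac12\E\|w_i-w_j+2\kappa\eta_i\|+\frac12\E\|w_j-w_i+2\kappa\eta_j\|.
\end{align*}
Together with (\ref{eq:middle}), (\ref{eq:side}), and the triangle inequality, this proves (\ref{eq:Wsplit}).

\textit{Step 4: proof of (\ref{eq:Dsplit}).}
The chain rule gives $D(\mu_i)=D(\bar\mu_i)+D(w_i)+J_i$ and $\sum_aw_i(a)D(\mu_i^a)=D(\bar\mu_i)+J_i$. Hence $\E D(\nu_i)=D(\bar\mu_i)+J_i/B$, and it suffices to show that
\begin{align}\label{eq:budget}
\E D(v_i)-D(w_i)\leq\kappa J_i.
\end{align}
Put $z_a=\eta_i(a)/w_i(a)$, which lies in $(-1,B^2-1]$ by (\ref{eq:range}), and let
\begin{align*}
\varphi(z)=(1+z)\ln(1+z)-z=z^2\int_0^1\frac{1-s}{1+sz}\,ds.
\end{align*}
Because $\E\eta_i=0$, we have
\begin{align*}
J_i=\E\sum_aw_i(a)\varphi(z_a),\qquad\E D(v_i)-D(w_i)=\E\sum_aw_i(a)\varphi(3\kappa\xi z_a).
\end{align*}
Let $0\leq\beta\leq1$. For $-1<z\leq0$, the integral shows that $\varphi(\beta z)\leq\beta^2\varphi(z)$. For $z\geq0$, it shows that $\varphi(\beta z)\leq\beta^2z^2/2$ and, by Jensen's inequality, that $\varphi(z)\geq z^2/(2+2z/3)$. So on the whole range of $z_a$,
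\begin{align*}
\varphi(\beta z)\leq\frac{B^2+2}{3}\beta^2\varphi(z).
\end{align*}
Since $\E(3\kappa\xi)^2=3\kappa^2$, the left side of (\ref{eq:budget}) is at most $\kappa^2(B^2+2)J_i$. By (\ref{eq:constants}), this is at most $\kappa J_i$.
\end{IEEEproof}

We cannot apply Theorem \ref{thm:transport} directly to a code of positive relative distance, because its deficiency includes the roughly $\gamma n\ln q$ nats spent on error correction. We remove that part first.

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
The lower bound on $R_q(\gamma,\delta)$ is (\ref{eq:upper}), as $1/20<1-2/q$. The upper bound says that $\sigma=\sigma_q(\gamma,\delta)$ is at least $(1-5\sqrt\gamma)I(\delta)$. We may assume that $\gamma<1/25$ and $\sigma\leq I(\delta)$, since otherwise there is nothing to prove.

Choose $\theta$ with $\Lambda'(\theta)=\delta$. The standard estimate $\Lambda'(\theta)\geq\theta/3-\theta^3/45$ gives $\Lambda'(0.1505)>1/20$. Hence $\theta\leq0.1505$, and the same estimate then gives $\theta\leq3.01\delta$. Also, $\Lambda(s)\leq s^2/6$ for all $s>0$, so $I(\delta)\geq3\delta^2/2$.

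Use the notation of Proposition \ref{prop:code}. Let $\tilde\mu$ be obtained from $\mu$ by replacing the last $d-1$ digits with independent uniform digits. Then $D(\tilde\mu)=\Delta$. Let $d\leq t\leq n-d$. The prefixes of length $t$ have the same distribution under $\mu$ and $\tilde\mu$. Under $\mu$, the suffix of length $t$ has deficiency at most $\Delta$. By the chain rule, the conditional distribution of its last $d-1$ digits given its other digits has expected deficiency at most $\Delta$. Applying Theorem \ref{thm:marton} conditionally and then Jensen's inequality, we see that the suffix distributions under $\mu$ and $\tilde\mu$ are at distance at most $\sqrt{(d-1)\Delta/2}$. Therefore
\begin{align*}
\omega_{\tilde\mu}(t)\geq\omega_\mu(t)-\sqrt{(d-1)\Delta/2}.
\end{align*}

For $i\in\mathbb{Z}_n$, let $\mu_i$ be the cyclic shift of $\tilde\mu$ by $i$ positions to the left. A coupling of $\mu_0$ and $\mu_t$ restricts to a coupling of their first $n-t$ digits and to a coupling of their last $t$ digits. So, by (\ref{eq:splice}), for every $i$ and $d\leq t\leq n-d$,
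\begin{align*}
W(\mu_i,\mu_{i+t})=W(\mu_0,\mu_t)\geq\omega_{\tilde\mu}(n-t)+\omega_{\tilde\mu}(t)\geq\rho-\sqrt{2(d-1)\Delta}.
\end{align*}
Theorem \ref{thm:transport} applied to these $n$ distributions yields
\begin{align*}
\Delta+n\Lambda(\theta)\geq\theta\,\frac{n-2d+1}{n}\left(\rho-\sqrt{2(d-1)\Delta}\right).
\end{align*}
Divide by $n$ and pass to the limit along codes with $\Delta/n\to\sigma$. We obtain
\begin{align*}
\sigma&\geq\theta(1-2\gamma)\bigl(\delta-\sqrt{2\gamma\sigma}\bigr)-\Lambda(\theta)\\
&\geq I(\delta)-2\gamma\theta\delta-\theta\sqrt{2\gamma I(\delta)}\\
&\geq(1-4.02\gamma-3.48\sqrt\gamma)I(\delta)\geq(1-5\sqrt\gamma)I(\delta).
\end{align*}
This proves the upper bound. The last two assertions follow from $R_q(0,0)=1$ and from (\ref{eq:tvz}), respectively.
\end{IEEEproof}

\section{The Proof of Theorem \ref{thm:efficient}}\label{sec:efficient}

We place the template on information positions only. To encode into it, we combine arithmetic coding with the idea of trying several offsets, as in guided scrambling \cite{GS}.

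\begin{IEEEproof}[Proof of Theorem \ref{thm:efficient}]
Choose $\alpha<R$ so close to $R$ that $\delta/\alpha^2<1-2/q$ and $r<\alpha(1-I(\delta/\alpha^2)/\ln q)$. Run the random construction of Proposition \ref{prop:template} with $\delta/\alpha^2$ in place of $\delta$. The inequalities involved are strict, so we may take $\alpha$ and the probabilities in the finite law of $w$ to be dyadic rationals. The construction then runs in polynomial time and succeeds with high probability. Membership in $\mathcal{S}$ can be tested in polynomial time from its definition.

For large $n$, we can permute the coordinates of $\mathcal{C}$ so that its information positions include $Q$ and $\lceil2\log_qn\rceil$ reserved positions outside $Q$.

Put $L=N^{|Q|}$, $k=\lceil rn\rceil$, and $h=\lfloor Lq^{-k}\rfloor$. Partition $\{0,\dots,L-1\}$ into consecutive intervals of lengths $L\pi(x)$, with $x\in A_q^Q$ in lexicographic order. Let $\phi\colon\mathbb{Z}_L\to A_q^Q$ send a residue to the word whose interval contains it. As $\pi$ is a product distribution, both $\phi$ and the endpoints of each interval can be computed digit by digit in polynomial time. For $x\in\mathcal{S}$, the interval has length between $1$ and $h$.

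Choose $n^2$ independent uniform offsets $b_j\in\mathbb{Z}_L$. For a message $m\in\{0,\dots,q^k-1\}$, each word $\phi(b_j+mh)$ has distribution $\pi$. Hence, with probability at least $1-q^n2^{-n^2}$, every message has some $j$ with $\phi(b_j+mh)\in\mathcal{S}$. The encoder finds the first such $j$. It writes $\phi(b_j+mh)$ on $Q$, writes $j$ on the reserved positions, sets the other information digits to zero, and calls the encoder of $\mathcal{C}$. By Proposition \ref{prop:template}, the resulting subcode has index at least $\delta n$.

Suppose that any $n$ consecutive digits contain at most $e<\delta n/2$ errors. The receiver accepts a window $y$ if $F_t(y)\geq\E_\pi F_t-n^{2/3}-e$ for every $t$. By (\ref{eq:gap}), every aligned window is accepted, and a window misaligned by $t$ fails the test for that $t$.

Finally, correcting an aligned window with the decoder of $\mathcal{C}$ recovers $j$ and $x=\phi(b_j+mh)$. Since $q^kh\leq L$, the residues $b_j+mh$ for distinct messages are at cyclic distance at least $h$. Only one of them lies in the interval of $x$, and a division finds it. In particular, the encoder is injective and the rate is at least $r$.
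\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

Over large alphabets, the line $\delta=2\gamma-1$ separates the parameters for which synchronization is free from those for which it has a positive price. For $\delta\leq1/20$, the price is exactly $I(\delta)$ over every nonbinary alphabet when $\gamma=0$, and it remains close to $I(\delta)$ when $\gamma$ is small and $q$ is large.

Some questions are not settled here. We do not know whether $P_q(0,\delta)=I(\delta)$ throughout the range $\delta<1-2/q$ of the construction; the bound $1/20$ enters through (\ref{eq:constants}). We have not treated the line $\delta=2\gamma-1$ itself. Also, our proof that $P_q(\delta,\delta)>0$ needs ordinary codes very close to the Singleton bound, and hence large alphabets. At $\delta=1/2$, for instance, it applies to $q=167^2$.

For small alphabets, the optimal rate of ordinary codes is unknown, but a positive price can be shown if the benchmark is channel capacity. Let $q\geq2$, and consider codes that achieve the capacity of the $q$-ary symmetric channel with error probability $\tau\in(0,1-1/q)$. By Fano's inequality, the channel output has deficiency $o(n)$. By Theorem \ref{thm:marton}, a random codeword can then be coupled with a uniform word at expected distance at most $\tau n+o(n)$.

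Couple all $n$ cyclic shifts of the codeword distribution in this way with one common uniform word. The $n$ resulting words are pairwise at distance at least the comma-free index $\rho$. If a fraction $f$ of them differ from the uniform word at some position, then at most a fraction $2f-f^2$ of the ordered pairs disagree there. Averaging and using concavity gives $\rho\leq(2\tau-\tau^2+o(1))n$. Thus, over every alphabet, capacity-achieving codes fall short of the index $2\tau n$ needed to tell aligned windows from misaligned ones under all patterns of $\tau n$ errors.

\end{document}
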